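# Uniqueness of Optimal μ-Distributions for the Hypervolume Indicator on Concave and Convex Bi-Objective Fronts: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of μ solutions with maximal hypervolume is called an *optimal μ-distribution*. On a linear bi-objective Pareto front, it is known to be unique for every reference point. We determine how far this guarantee extends to concave and convex fronts $y=f(x)$, where $f$ is twice continuously differentiable and $f'<0$. We use two parameters: a bound κ on the ratio of the steepest to the flattest slope, and an exponent $p\ge0$ for which $|f'|^{-p}$ is convex (for $p=0$, $|f'|$ is log-concave). For concave fronts and reference points not above the left extreme, uniqueness is guaranteed if and only if $\int_{1/\kappa}^1u^{-p}\,du\le1+1/\mu$. Without a bound on κ, the condition becomes $p\le1/(\mu+1)$. If the reference point may lie higher, no pair $(p,\kappa)$ with $\kappa>1$ gives a guarantee. For convex fronts, $\mu\ge2$ and arbitrary reference points, the slope ratio alone guarantees uniqueness if and only if $\kappa<1+(\mu+1)/\lfloor\mu^2/4\rfloor$, and at equality there can be a continuum of optima. The exponent alone does so if and only if $p=0$. All our counterexamples are infinitely differentiable and have several *global* maxima.

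**Keywords:** multiobjective optimization, hypervolume indicator, optimal μ-distributions, uniqueness, theory

## 1 Introduction

An evolutionary multiobjective algorithm that keeps μ solutions and selects by hypervolume aims at an optimal μ-distribution [1]. Whether this target is unique matters for algorithms and for their assessment. If it is, the target moves continuously with the reference point, and a population can be judged by its distance from it. If it is not, two perfect runs may return different populations, and a tiny change of the reference point may move the target abruptly.

For linear fronts, Brockhoff [4] settled the question: one formula gives the optimal μ-distribution for all $\mu\ge2$ and all reference points, and no other set attains the same value. He leaves other front shapes to future work. This paper asks how much curvature his uniqueness statement tolerates. We give thresholds that depend explicitly on μ, together with fronts showing that they cannot be improved. The answers differ for convex and concave fronts. For concave fronts, they also depend on the region of [4] in which the reference point lies.

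Sec. 2 fixes the notation, and Sec. 3 reduces uniqueness to the monotonicity of a function of one variable. Sec. 4 reviews earlier work and summarizes the results, which are proven in Sec. 5–7.

## 2 Preliminaries

Both objectives are minimized. The Pareto front is the graph of a function $f:[x_{\min},x_{\max}]\to\mathbb R$. Unless stated otherwise, $f$ is twice continuously differentiable and $\rho:=-f'>0$ on the closed interval. The front is *concave* if ρ is nondecreasing and *convex* if ρ is nonincreasing. Its *left extreme* is $(x_{\min},f(x_{\min}))$.

The hypervolume indicator $I_H$ of a set is the area that is weakly dominated by the set and weakly dominates the reference point $r=(r_1,r_2)$. We only consider reference points for which this area can be positive. This means $r_2>f(x_{\max})$ and $r_1>a$, where
$$a=\min\{x\in[x_{\min},x_{\max}] : f(x)\le r_2\}.$$
An *optimal μ-distribution* maximizes $I_H$ among all choices of μ points on the front. It exists by compactness.

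The *slope ratio* of a front is $\max\rho/\min\rho$. For $0\le p<\infty$, we call the front *$p$-regular* if
$$\sigma:=\rho'/\rho^{1+p}\quad\text{is nonincreasing.}$$
This says that $\rho^{-p}$ is convex if $p>0$, and that $\log\rho$ is concave if $p=0$. For three times differentiable $f$, it reads
$$f'f'''\le(1+p)(f'')^2 .$$
The condition weakens as $p$ grows, and we call every front ∞-regular. A *$(p,\kappa)$-front* is a $p$-regular front with slope ratio at most κ. These notions are invariant under shifting and rescaling the objectives. A linear front is a $(0,1)$-front.

## 3 Problem Statement

We ask for which $p$, κ and μ all concave, or all convex, $(p,\kappa)$-fronts have a unique optimal μ-distribution.

The points of an optimal μ-distribution are distinct and strictly better than $r$ in both objectives. Otherwise, one of them contributes nothing and can be replaced by a point that does. We may therefore consider $a\le x_1<\dots<x_\mu<r_1$ with $f(x_1)<r_2$. Setting $x_{\mu+1}=r_1$, we have
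$$I_H=\sum_{i=1}^\mu(x_{i+1}-x_i)\,(r_2-f(x_i)),\qquad \partial_iI_H=\rho_i\,(x_{i+1}-x_i)-k_i. \tag{1}$$
Here $\rho_i=\rho(x_i)$, $k_1=r_2-f(x_1)$, and $k_i=f(x_{i-1})-f(x_i)$ for $i\ge2$.

Such a configuration is *stationary* if $\partial_iI_H=0$ at interior points, $\partial_iI_H\le0$ at $x_{\min}$, and $\partial_iI_H\ge0$ at $x_{\max}$. Optimal μ-distributions are stationary. For interior points, this is the necessary condition of [1, Proposition 1].

Fix $r_2$ and let $\ell=(r_2-f(a))/\rho(a)$. Thus $\ell>0$ exactly if $r$ lies above the left extreme. For $s>0$, define
$$x_1(s)=a+\max\{0,s-\ell\},\qquad x_{i+1}(s)=x_i(s)+k_i/\rho_i\quad\text{as long as }x_i(s)\le x_{\max}, \tag{2}$$
with the one exception that $x_2(s)=a+s$ for $s\le\ell$. These functions are continuous and tend to $a$ as $s\to0$.

By (1), every stationary configuration equals $(x_1(s),\dots,x_\mu(s))$ for the parameter
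$$s=\ell+x_1-a+\min\{0,\partial_1I_H\}/\rho_1 , \tag{3}$$
and this parameter satisfies
$$x_{\mu+1}(s)\le r_1,\quad\text{with equality if }x_\mu(s)<x_{\max}. \tag{4}$$

For $s\ne\ell$, put $v_i=dx_i/ds$, $v_0=0$ and $\rho_0=\rho(a)$. Differentiating (2) gives
$$v_{i+1}=(2-c_i)\,v_i-t_i\,v_{i-1},\qquad\text{where } c_i=\frac{\rho'(x_i)\,k_i}{\rho_i^2},\quad t_i=\frac{\rho_{i-1}}{\rho_i}. \tag{5}$$
If $s>\ell$, then $v_1=1$ and (5) holds for $i\ge1$. If $s<\ell$, then $v_1=0$, $v_2=1$, and (5) holds for $i\ge2$.

**Lemma 1.** *Fix the front, $r_2$ and $\mu\ge1$.*

*(a) Suppose that $v_{j+1}(s)>0$ whenever $1\le j\le\mu$, $s\neq\ell$ and $x_j(s)<x_{\max}$. Then, for every $r_1$, there is exactly one stationary configuration.*

*(b) Suppose that $x_\mu(s)$ is defined and smaller than $x_{\max}$ on an interval $(0,s']$, that $s'\ne\ell$, and that $v_{\mu+1}(s')<0$. Let $R>\sup_{(0,s']}x_{\mu+1}$. Then, for some $r_1\le R$, there are at least two optimal μ-distributions.*

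*Proof.* (a) Let $J_j$ be the set of $s$ for which $x_j(s)$ is defined and at most $x_{\max}$. We claim, for $j\le\mu$, that $J_j$ is an interval starting at $0$ on which $x_j<x_{\max}$, except possibly at its right end. This is clear for $j=1$. If it holds for $j$, then $x_{j+1}$ is strictly increasing on $J_j$ by assumption, which gives the claim for $j+1$. In particular, $x_{\mu+1}$ is strictly increasing on $J_\mu$.

Suppose that $s<\tilde s$ both give stationary configurations. Then $x_\mu(s)<x_{\max}$, and (4) yields $r_1=x_{\mu+1}(s)<x_{\mu+1}(\tilde s)\le r_1$, a contradiction.

(b) Assume that the optimum is unique for all $r_1\in(a,R]$. By compactness, it then depends continuously on $r_1$. By (3), so does its parameter $s^*(r_1)$, and $s^*(r_1)\to0$ as $r_1\downarrow a$. Moreover, $s^*(R)>s'$, since (4) would otherwise give $x_{\mu+1}(s^*(R))=R$.

Let $\bar r$ be the smallest $r_1$ with $s^*(r_1)=s'$. On $(a,\bar r]$, we have $x_{\mu+1}(s^*(r_1))=r_1$ by (4). Hence $s^*$ is an increasing bijection from $(a,\bar r]$ to $(0,s']$ with inverse $x_{\mu+1}$. This contradicts $v_{\mu+1}(s')<0$. □

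Regularity enters through the following inequality. Let $p<\infty$ and $x_0=a$, and let $i\ge2$, or $i=1$ and $\ell=0$. Since $k_i=\int_{x_{i-1}}^{x_i}\rho\,dx$ and σ is nonincreasing,
$$\sigma(x_i)\,k_i\le\int_{x_{i-1}}^{x_i}\sigma\rho\,dx=\int_{\rho_{i-1}}^{\rho_i}u^{-p}\,du. \tag{6}$$
Multiplying by $\rho_i^{p-1}$ gives $c_i\le\int_{t_i}^1u^{-p}du$, that is,
$$b_i:=c_i+t_i-1\le D_p(t_i),\qquad\text{where } D_p(t)=\int_1^t(1-u^{-p})\,du. \tag{7}$$
The function $D_p$ is convex and nonnegative. On convex fronts $c_i\le0$, so (7) also holds there for $p=\infty$ if we put $D_\infty(t)=t-1$ for $t\ge1$.

## 4 Overview of Recent and New Results

Auger et al. [1] introduced optimal μ-distributions, derived their limit density, and solved the linear front for near and for distant reference points. Brockhoff [4] covered the remaining reference points and proved uniqueness throughout. In his numbering, regions I–III are those with $r_2\le f(x_{\min})$, and region I also has $r_1\le x_{\max}$. Friedrich et al. [8] treated linear fronts and the fronts $c/x$. Beume et al. [3] proved that exchanging single points can always reach the optimum on linear fronts, and they examined curved fronts experimentally. The survey [9] reports results for general fronts only in terms of the limit density. Later exact results concern lines and planes in three objectives [13] and a related indicator on linear fronts [5].

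Two other literatures are close to our question. First, optimal scalar quantizers are unique for log-concave densities [7, 10, 14]; see also [12]. Our case $p=0$ is the analogue of this classical result. Reducing the optimality conditions to one parameter, as in (2), goes back to Max [11], and the Jacobian of such conditions has been used to prove uniqueness of optimal spline knots [2].

Second, for $\mu=1$, the function (1) is the revenue of a seller who posts one price. Ewerhart [6] showed that convexity of the inverse square root of the density is a tight sufficient condition for the regularity assumed in that problem. This corresponds to $p=1/2$ and $\mu=1$ below.

We know of no earlier sharp threshold that depends on μ. Table 1 lists the ones proven here.

**Table 1.** Conditions under which all fronts of a class have a unique optimal μ-distribution. Each is necessary and sufficient. The last two rows assume $\mu\ge2$.

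| Class of fronts | Reference points | Condition |
|---|---|---|
| concave $(p,\kappa)$-fronts, $p<\infty$ | $r_2\le f(x_{\min})$ | $\int_{1/\kappa}^1u^{-p}du\le1+1/\mu$ |
| concave, $p$-regular | $r_2\le f(x_{\min})$ | $p\le1/(\mu+1)$ |
| concave $(p,\kappa)$-fronts | all | $\kappa=1$ |
| convex, slope ratio at most κ | all | $\kappa<1+(\mu+1)/\lfloor\mu^2/4\rfloor$ |
| convex, $p$-regular | all | $p=0$ |

## 5 If the Front is Concave and the Reference Point is Not Above the Left Extreme

Here $\ell=0$. On a linear front, $v_{j+1}=j+1$. The next lemma bounds how much of this value a concave front can lose.

**Lemma 2.** *Let the front be concave and $p$-regular with $p<\infty$, and let $r_2\le f(x_{\min})$ and $x_j(s)\le x_{\max}$. Put $\theta_i=\int_{\rho_0/\rho_i}^1u^{-p}du$. If $\theta_1+\dots+\theta_j\le j+1$, then*
$$v_{j+1}\ge j+1-(\theta_1+\dots+\theta_j).$$

*Proof.* Define $V_0=0$ and $V_{i+1}=V_i+1-\theta_i$ for $0\le i\le j$. Since $\theta_0=0$ and the $\theta_i$ are nondecreasing, $V$ is a concave sequence with $V_1=1$ and $V_{j+1}\ge0$. Hence $V_1,\dots,V_j>0$. We must show $v_{j+1}\ge V_{j+1}$. Write
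$$\Theta_i=\int_{\rho_0}^{\rho_i}u^{-p}du,\qquad A_i=\sigma(x_i)\,k_i .$$
Then $\theta_i=\rho_i^{p-1}\Theta_i$ and $c_i=\rho_i^{p-1}A_i$. By concavity of the front and (6), we have $0\le A_i\le\Theta_i-\Theta_{i-1}$.

*Step 1: if $1\le i<j$ and $c_i<1$, then $(1-c_i)A_{i+1}\le A_i$.*

Let $h=x_{i+1}-x_i$, so that $k_i=\rho_ih$ and $c_i=\sigma(x_i)\rho_i^ph$. Suppose first that $pc_i\le1$. For $x\in[x_i,x_{i+1}]$,
$$\rho(x)^{-p}=\rho_i^{-p}-p\int_{x_i}^x\sigma\ \ge\ \rho_i^{-p}\Big(1-pc_i\frac{x-x_i}{h}\Big)\ \ge\ \rho_i^{-p}\,\frac{x_{i+1}-x}{h}.$$
As $\rho'=\sigma\rho^{1+p}$ and $0\le\sigma(x)\le\sigma(x_i)$, this gives $\rho'(x)(x_{i+1}-x)\le c_i\rho(x)$. Integrating over $[x_i,x_{i+1}]$, by parts on the left, yields $k_{i+1}-k_i\le c_ik_{i+1}$. The assertion follows because $\sigma(x_{i+1})\le\sigma(x_i)$.

If $pc_i>1$, then $p>1$, and (6) gives
$$A_{i+1}\le\int_{\rho_i}^\infty u^{-p}du=\frac{\rho_i^{1-p}}{p-1}=\frac{A_i}{(p-1)c_i}\le\frac{A_i}{1-c_i}.$$

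*Step 2: $(V_i-1)A_i\le\Theta_{i-1}$ for $1\le i\le j$.*

For $i=1$, both sides vanish. Suppose that the inequality holds for some $i<j$. Using $\theta_iA_i=c_i\Theta_i$, we obtain
$$(V_{i+1}-1)A_i\le\Theta_{i-1}+A_i-\theta_iA_i\le(1-c_i)\,\Theta_i. \tag{8}$$
The inequality for $i+1$ is trivial if $V_{i+1}\le1$ or $A_{i+1}=0$. Otherwise $\sigma(x_i)\ge\sigma(x_{i+1})>0$, so the left side of (8) is positive and $c_i<1$. Step 1 and (8) now give
$$(V_{i+1}-1)(1-c_i)A_{i+1}\le(1-c_i)\Theta_i ,$$
and we divide by $1-c_i$.

*Step 3: $e_i:=(2-c_i)V_i-t_iV_{i-1}-V_{i+1}\ge0$ for $1\le i\le j$.*

Put $G_i=(\rho_i^p-\rho_{i-1}^p)/\rho_i\ge0$. We have $\theta_i=\rho_i^{p-1}\Theta_{i-1}+\int_{t_i}^1u^{-p}du$ and $t_i\theta_{i-1}=\rho_{i-1}^p\Theta_{i-1}/\rho_i$. Therefore
$$e_i=t_i(1-\theta_{i-1})-(1-\theta_i)-b_iV_i=D_p(t_i)+G_i\Theta_{i-1}-b_iV_i .$$
This is nonnegative if $b_i\le0$. Let $b_i>0$. By (7), it suffices to show $b_i(V_i-1)\le G_i\Theta_{i-1}$, which is clear if $V_i\le1$. If $V_i>1$, it follows from Step 2 and $b_i\le G_iA_i$. The latter holds because
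$$\rho_ib_i=\rho_i^pA_i-\int_{x_{i-1}}^{x_i}\sigma\rho^{1+p}\,dx\le\rho_i^pA_i-\rho_{i-1}^pA_i .$$

*Step 4: comparison.*

We use the usual Sturm argument. Let $W_i=\rho_i(v_{i+1}V_i-v_iV_{i+1})$. Then $W_0=0$, and (5) gives $W_i-W_{i-1}=\rho_iv_ie_i$. Let $1\le i\le j$, and suppose that $W_{i-1}\ge0$ and $v_i\ge V_i$. Then $W_i\ge0$, and so
$$v_{i+1}\ge(v_i/V_i)\,V_{i+1}\ge V_{i+1}.$$
Induction from $v_1=V_1$ completes the proof. □

**Theorem 1.** *Let $\mu\ge1$, $0\le p<\infty$ and $\kappa\ge1$. If*
$$\int_{1/\kappa}^1u^{-p}\,du\le1+\frac1\mu, \tag{9}$$
*then, on every concave $(p,\kappa)$-front and for every reference point with $r_2\le f(x_{\min})$, the optimal μ-distribution is unique and is the only stationary configuration. If (9) fails, then some concave $C^\infty$ $(p,\kappa)$-front has at least two optimal μ-distributions for a reference point in region I.*

*Proof.* Assume (9), and let $j\le\mu$ and $x_j(s)<x_{\max}$. Every $\theta_i$ is at most $1+1/\mu$, so Lemma 2 gives $v_{j+1}\ge1-j/\mu\ge0$.

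If $v_{j+1}=0$, then $\theta_1=1+1/\mu$, which forces $\rho_1/\rho_0=\kappa$. In that case, ρ is constant on $[x_1,x_{\max}]$. Then all $c_i$ vanish and $t_i=1$ for $i\ge2$, so (5) gives $v_{j+1}=j+1$, a contradiction. Hence $v_{j+1}>0$, and Lemma 1(a) applies.

Now assume that (9) fails. Choose $\kappa'\in(1,\kappa)$ such that $\theta:=\int_{1/\kappa'}^1u^{-p}du>1+1/\mu$, and let $\xi=\int_{1/\kappa'}^1u^{-1-p}du$. For small $\varepsilon>0$, take a nonincreasing $C^\infty$ function σ that equals $1$ on $[0,\xi]$ and $0$ on $[\xi+\varepsilon,\infty)$. Define a front on $[0,(\mu+2)\xi]$ by
$$\rho'=\sigma\rho^{1+p},\qquad\rho(0)=1/\kappa' .$$
Then $\rho(\xi)=1$. Beyond $\xi+\varepsilon$, the function ρ is a constant that tends to $1$ as $\varepsilon\to0$. For small ε, this is a concave $(p,\kappa)$-front.

Let $r_2=f(0)$. Since ρ is nondecreasing, the steps in (2) satisfy $s\ge x_2-x_1\ge x_3-x_2\ge\cdots$. Hence $x_{\mu+1}(s)\le(\mu+1)\xi$ for all $s\le\xi$.

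At $s=\xi$, we have $k_1=c_1=\theta$, so $x_2=\xi+\theta$ and all later points lie on the linear part. By (5), $v_2=2-\theta$ and
$$v_{\mu+1}=v_2+(\mu-1)(v_2-t_2). \tag{10}$$
As $\varepsilon\to0$, we have $t_2\to1$ and thus $v_{\mu+1}\to\mu+1-\mu\theta<0$. For small ε, Lemma 1(b) applies with $s'=\xi$ and $R=x_{\max}$. □

The integral in (9) increases with κ. Its limit is $1/(1-p)$ for $p<1$ and infinite otherwise. This gives the first of the following consequences, and letting μ grow gives the second.

**Corollary 1.** *Consider concave fronts, reference points with $r_2\le f(x_{\min})$, and $p<\infty$.*

*(a) All $p$-regular fronts have unique optimal μ-distributions if and only if $p\le1/(\mu+1)$.*

*(b) For $p>0$, all $(p,\kappa)$-fronts have unique optimal μ-distributions for every μ if and only if $\kappa\le p^{1/(p-1)}$, read as $e$ for $p=1$.* □

For example, $p=1/2$ describes the fronts whose Schwarzian derivative is nonpositive. For these and $\mu\ge2$, condition (9) reads $\kappa\le4\mu^2/(\mu-1)^2$.

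Exchanging the objectives preserves concavity and the slope ratio. Theorem 1 therefore has a mirror image for reference points with $r_1\le x_{\max}$, in which $p$-regularity becomes $f'f'''\ge(2-p)(f'')^2$.

## 6 If the Front is Concave and the Reference Point is Above the Left Extreme

The restriction on $r_2$ in Theorem 1 cannot be dropped, even for $p=0$ and almost linear fronts.

**Theorem 2.** *For every $\mu\ge1$ and $\kappa>1$, some concave $C^\infty$ $(0,\kappa)$-front has at least two optimal μ-distributions for a reference point with $r_1\le x_{\max}$ and $r_2>f(x_{\min})$.*

*Proof.* Choose $0<\varepsilon<1$ with $e^{3\varepsilon}\le\kappa$. Take a nonincreasing $C^\infty$ function σ with $\sigma(0)=3$ that vanishes on $[\varepsilon,\infty)$. On $[0,2\mu+2]$, define ρ by $\rho'=\sigma\rho$ and $\rho(0)=1$. This gives a concave $(0,\kappa)$-front.

Let $r_2=f(0)+1$, so that $\ell=1$. We have $x_1(s)\le s$, and again $s\ge x_2-x_1\ge x_3-x_2\ge\cdots$. Hence $x_{\mu+1}(s)\le(\mu+1)s$ for $s<2$.

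As $s\downarrow1$, we get $c_1\to3$, $v_2\to-1$ and $x_2\to1>\varepsilon$. For $s'$ slightly larger than $1$, formula (10) is therefore valid and gives $v_{\mu+1}(s')\le v_2(s')<0$. Now apply Lemma 1(b) with $R=x_{\max}$. □

A related failure occurs on standard test problems, whose slope vanishes at the left extreme.

**Proposition 1.** *Let $f$ be continuous and strictly decreasing on $[x_{\min},x_{\max}]$ and continuously differentiable on $[x_{\min},x_{\max})$, with $f'(x_{\min})=0$. For every $\mu\ge1$ and $r_1\in(x_{\min},x_{\max})$, there is an $r_2>f(x_{\min})$ for which one optimal μ-distribution contains the left extreme and another does not.*

*Proof.* If $r_2\ge f(x_{\min})$ and an optimal μ-distribution has $x_1>x_{\min}$, then $\partial_1I_H=0$ gives
$$\rho(x_1)\ge\frac{r_2-f(x_{\min})}{r_1-x_{\min}}. \tag{11}$$
Let $S$ be the set of $r_2\ge f(x_{\min})$ for which some optimal μ-distribution contains the left extreme. It is closed by compactness. It contains all large $r_2$, by (11) and because ρ is bounded on $[x_{\min},r_1]$. It does not contain $f(x_{\min})$, where the left extreme contributes nothing.

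Let $r_2$ increase to $\min S$. A subsequence of the corresponding optima converges to an optimum for $r_2=\min S$. By (11), this limit has $\rho(x_1)>0$, and so $x_1>x_{\min}$. □

This applies to the fronts $1-x^2$ of ZDT2 and $\sqrt{1-x^2}$ of the bi-objective DTLZ2. On linear fronts, the leftmost point slides continuously into the extreme as $r_2$ grows [4]. On these two fronts, for $0<r_1<1$, it gets there by a jump, whatever the population size.

## 7 If the Front is Convex

For convex fronts, no restriction on the reference point is needed.

**Theorem 3.** *Let $\mu\ge1$, $0\le p\le\infty$ and $\kappa\ge1$. Suppose that*
$$D_p(\kappa)<\frac1n+\frac{\kappa}{\mu+1-n}\qquad\text{for all }n=1,\dots,\mu-1. \tag{12}$$
*Then, on every convex $(p,\kappa)$-front and for every reference point, the optimal μ-distribution is unique and is the only stationary configuration.*

*Proof.* Rescale the second objective so that $1\le\rho\le\kappa$. Suppose that the hypothesis of Lemma 1(a) fails at some $s$, and take the smallest $j$, $1\le j\le\mu$, with $v_{j+1}\le0$. Then $v_j>0$.

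Put $w_i=v_i$ for $0\le i\le j$ and $w_i=0$ for $j<i\le\mu+1$. Multiply (5) by $\rho_iv_i$ and sum over $i\le j$, where the term $i=1$ vanishes if $s<\ell$. This gives
$$Q:=\sum_{i=1}^j\rho_i(2-c_i)w_i^2-2\sum_{i=1}^{j-1}\rho_iw_iw_{i+1}=\rho_jv_jv_{j+1}\le0 .$$

Let $q_0=\rho_1$ and $q_i=\rho_{\min\{i,j\}}$ for $1\le i\le\mu$. Expanding the squares shows that
$$Q=\sum_{i=0}^\mu q_i(w_{i+1}-w_i)^2-\sum_{i=1}^jq_i\Big(c_i+\frac{q_{i-1}}{q_i}-1\Big)w_i^2 .$$
Using $c_1\le0$ for $i=1$ and (7) for $i\ge2$, we obtain
$$Q\ge E(q):=\sum_{i=0}^\mu q_i(w_{i+1}-w_i)^2-\sum_{i=1}^\mu q_i\,D_p(q_{i-1}/q_i)\,w_i^2 .$$

Now keep $w$ fixed and let $q$ vary over the simplex $\kappa\ge q_0=q_1\ge\dots\ge q_\mu\ge1$. Since $D_p$ is convex, so is its perspective $(y,z)\mapsto zD_p(y/z)$. Hence $E$ is concave in $q$ and attains its minimum at a vertex.

At the two constant vertices, $E>0$ because $w\ne0$ and $w_0=0$. Every other vertex has $q_0=\dots=q_m=\kappa$ and $q_{m+1}=\dots=q_\mu=1$ for some $1\le m\le\mu-1$. There,
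$$E=\kappa\sum_{i=0}^m(w_{i+1}-w_i)^2+\sum_{i=m+1}^\mu(w_{i+1}-w_i)^2-D_p(\kappa)\,w_{m+1}^2 .$$
This is positive if $w_{m+1}=0$. Otherwise, since $w_0=w_{\mu+1}=0$, the Cauchy–Schwarz inequality and (12) give
$$E\ge\Big(\frac{\kappa}{m+1}+\frac1{\mu-m}-D_p(\kappa)\Big)w_{m+1}^2>0 .$$
Thus $Q>0$, a contradiction, and Lemma 1(a) applies. □

For $p=\infty$ and $m=\mu-n$, inequality (12) reads
$$\kappa<\Big(1+\frac1m\Big)\Big(1+\frac1n\Big)=1+\frac{\mu+1}{mn}.$$
For $\mu\ge2$, the smallest of these bounds is
$$\kappa_\mu:=1+\frac{\mu+1}{\lfloor\mu^2/4\rfloor}.$$
For instance, $\kappa_2=4$, $\kappa_3=3$, $\kappa_{10}=1.44$ and $\kappa_{100}=1.0404$.

**Theorem 4.** *Let $\mu\ge2$.*

*(a) Some convex $C^\infty$ front with slope ratio $\kappa_\mu$ has a continuum of optimal μ-distributions for the reference point $(x_{\max},f(x_{\min}))$.*

*(b) If $0<p<\infty$, $\kappa>1$ and $D_p(\kappa)>1+\kappa/\mu$, then some convex $C^\infty$ $(p,\kappa)$-front has at least two optimal μ-distributions for a reference point with $r_2=f(x_{\min})$.*

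*Proof.* (a) Let $m=\lfloor\mu/2\rfloor$, $n=\lceil\mu/2\rceil$ and $L=\mu+1$. The concave function $\min\{\kappa_\mu x,\ x+L/n\}$ has its kink at $x=m$. Let $g$ be its convolution with an even $C^\infty$ probability density supported in $[-1/4,1/4]$. Then $g$ is concave, is at most the original function, and agrees with it for $|x-m|\ge1/4$.

Take $f=g(L)-g$ on $[0,L]$ and $r=(L,f(0))$, so that $r_2-f=g$. Consider any $0=x_0\le x_1\le\dots\le x_{\mu+1}=L$, and write $h_i=x_{i+1}-x_i$ and $\xi=x_{m+1}$. By the Cauchy–Schwarz inequality and $\kappa_\mu m/(m+1)=(n+1)/n$,
$$\sum_{i=1}^mg(x_i)h_i\le\frac{\kappa_\mu}2\Big(\xi^2-\sum_{i=0}^mh_i^2\Big)\le\frac{n+1}{2n}\,\xi^2$$
and
$$\sum_{i=m+1}^\mu g(x_i)h_i\le\frac{L^2-\xi^2}2-\frac12\sum_{i=m+1}^\mu h_i^2+\frac{L(L-\xi)}n\le\frac{n+1}{2n}\,(L^2-\xi^2).$$
Hence $I_H\le(n+1)L^2/(2n)$.

For any $\xi\in[m+1/4,\ m+1/2]$, space $x_0,\dots,x_{m+1}$ equally in $[0,\xi]$ and $x_{m+1},\dots,x_{\mu+1}$ equally in $[\xi,L]$. Then $x_m\le m-1/4$, and all the above inequalities are equalities. Each of these configurations is therefore optimal.

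(b) Choose $\kappa'\in(1,\kappa)$ with $D_p(\kappa')>1+\kappa'/\mu$, and let $K=(\kappa'^p-1)/p$. Take a nonincreasing $C^\infty$ function σ that equals $0$ on $[0,\mu-1]$ and $-K$ on $[\mu-1+\varepsilon,\infty)$. On $[0,\mu+\varepsilon]$, define ρ by $\rho^{-p}=1-p\int_0^x\sigma$. This front is convex and $p$-regular, and its slope ratio tends to $\kappa'$ as $\varepsilon\to0$.

Let $r_2=f(0)$. For $s\le1$ and $i\le\mu$, we have $x_i(s)=is<x_{\max}$ and $v_i=i$. At $s=1$, as $\varepsilon\to0$, we have $t_\mu\to\kappa'$, and the two sides of (6) for $i=\mu$ have the same limit. Thus $c_\mu\to-\int_1^{\kappa'}u^{-p}du$, and
$$v_{\mu+1}=(2-c_\mu)\mu-t_\mu(\mu-1)\ \longrightarrow\ \mu\big(1+\kappa'/\mu-D_p(\kappa')\big)<0 .$$
For small ε, Lemma 1(b) applies with $s'=1$. □

For $\mu=2$, the example in (a) is a smoothing of the polygon through $(0,6)$, $(1,2)$ and $(3,0)$. With $r=(3,6)$, all pairs $(x_1,x_2)=(s,2s)$ with $1/2\le s\le1$ attain the maximal hypervolume $9$ on that polygon.

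We have $D_0=0$, whereas $D_p(\kappa)/\kappa\to1$ as $\kappa\to\infty$ for every $p>0$. Theorems 3 and 4 therefore give the following.

**Corollary 2.** *Let $\mu\ge2$, and allow all reference points.*

*(a) All convex fronts with slope ratio at most κ have unique optimal μ-distributions if and only if $\kappa<\kappa_\mu$.*

*(b) All convex $p$-regular fronts have unique optimal μ-distributions if and only if $p=0$.* □

When both parameters are prescribed and $0<p<\infty$, Theorems 3 and 4(b) match, apart from the case of equality, if the right side of (12) is smallest at $n=1$. This holds for $\kappa\ge\mu(\mu-1)/2$. Together with Corollary 2(a), it settles the joint threshold for $\mu\le3$. For larger μ and smaller κ, a gap remains between the two theorems, and we do not claim that (12) is sharp there.

## 8 Conclusions

The uniqueness of optimal μ-distributions on linear fronts extends to curved fronts within explicit limits. For concave fronts and reference points not above the left extreme, the single inequality (9) gives the exact limit in terms of slope ratio, regularity exponent and population size. For higher reference points, uniqueness can fail however close the slope ratio is to one. For convex fronts and $\mu\ge2$, the admissible slope ratio is $1+4/\mu+O(1/\mu^2)$, and log-concavity of the slope cannot be relaxed to any positive exponent without a further assumption.

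These results also bear on performance assessment. Under the hypotheses of Theorem 1 or 3, a configuration that satisfies the first-order conditions is the global optimum, and it can be found by bisection on the one parameter in (2). Beyond the thresholds, a numerically computed reference set may be only one of several optima. It remains open to find the joint threshold for convex fronts when $\mu\ge4$, and the corresponding thresholds for fronts with inflection points.

## References

[1] A. Auger, J. Bader, D. Brockhoff, and E. Zitzler. Theory of the Hypervolume Indicator: Optimal μ-Distributions and the Choice of the Reference Point. In *FOGA 2009*, pages 87–102. ACM, 2009.

[2] D. L. Barrow, C. K. Chui, P. W. Smith, and J. D. Ward. Unicity of Best Mean Approximation by Second Order Splines with Variable Knots. *Math. Comp.*, 32:1131–1143, 1978.

[3] N. Beume, B. Naujoks, M. Preuss, G. Rudolph, and T. Wagner. Effects of 1-Greedy S-Metric-Selection on Innumerably Large Pareto Fronts. In *EMO 2009*. Springer, 2009.

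[4] D. Brockhoff. Optimal μ-Distributions for the Hypervolume Indicator for Problems with Linear Bi-Objective Fronts: Exact and Exhaustive Results. In *SEAL 2010*. Springer, 2010. Corrected author version.

[5] M. T. M. Emmerich. The Magnitude of Dominated Sets: A Pareto Compliant Indicator Grounded in Metric Geometry. arXiv:2604.18147, 2026.

[6] C. Ewerhart. Regular Type Distributions in Mechanism Design and ρ-Concavity. *Econ. Theory*, 53:591–603, 2013.

[7] P. E. Fleischer. Sufficient Conditions for Achieving Minimum Distortion in a Quantizer. *IEEE Int. Convention Record*, part 1, pages 104–111, 1964.

[8] T. Friedrich, F. Neumann, and C. Thyssen. Multiplicative Approximations, Optimal Hypervolume Distributions, and the Choice of the Reference Point. *Evol. Comput.*, 23(1):131–159, 2015.

[9] A. P. Guerreiro, C. M. Fonseca, and L. Paquete. The Hypervolume Indicator: Problems and Algorithms. arXiv:2005.00515, 2020.

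[10] J. C. Kieffer. Uniqueness of Locally Optimal Quantizer for Log-Concave Density and Convex Error Weighting Function. *IEEE T. Inform. Theory*, 29(1):42–47, 1983.

[11] J. Max. Quantizing for Minimum Distortion. *IRE T. Inform. Theory*, 6(1):7–12, 1960.

[12] D. Mease and V. N. Nair. Unique Optimal Partitions of Distributions and Connections to Hazard Rates and Stochastic Ordering. *Statist. Sinica*, 16:1299–1312, 2006.

[13] K. Shang, H. Ishibuchi, W. Chen, Y. Nan, and W. Liao. Hypervolume-Optimal μ-Distributions on Line/Plane-based Pareto Fronts in Three Dimensions. arXiv:2104.09736, 2021.

[14] A. V. Trushkin. Sufficient Conditions for Uniqueness of a Locally Optimal Quantizer for a Class of Convex Error Weighting Functions. *IEEE T. Inform. Theory*, 28(2):187–198, 1982.
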